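# Tokenisation with Bounded Storage is Approximable within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $K$ tokens to minimise the compressed length of a dataset with $N$ characters is NP-hard to approximate within $N^{1-\varepsilon}$, even over binary alphabets. The reductions behind this result use very long tokens, each of which occupies a single vocabulary slot. We analyse direct tokenisation when a vocabulary is instead charged for the characters it stores. We give a deterministic polynomial-time algorithm which, for any alphabet and any budget $B$, stores $O(B)$ characters and achieves a compressed length within a **constant factor** of the best possible with $B$ characters. The best previous guarantee lost a factor of $O(\log N\log B)$ in both quantities. It follows that minimising a weighted sum of compressed length and storage is in APX, and that smallest 1-level grammars can be approximated within a constant factor. We also show that the weighted problem is APX-complete over binary alphabets and that, under the exponential time hypothesis, our algorithm's excess over $B$ cannot be removed.

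## 1 Introduction

A tokeniser segments text into subwords drawn from a vocabulary. The number of subwords it produces, its **compressed length**, determines how much work a language model spends on that text. The usual methods for choosing a vocabulary, BPE (Sennrich et al., 2016) and UnigramLM (Kudo, 2018), come with no guarantee on this quantity.

Can any efficient method offer one? Kastreva et al. (2026a) showed that tokenisation is APX-hard over binary alphabets, and that direct tokenisation is NP-hard over unary ones, where it amounts to choosing coin denominations. They asked whether a constant-factor approximation exists. When the budget counts vocabulary *entries*, it does not, unless P = NP (Bastan et al., 2026; Ion et al., 2026; Kastreva et al., 2026b). These proofs reach a bounded alphabet by spelling each symbol as a long block, and a long block costs no more than a short one. It is thus natural to ask how much hardness remains once length is paid for.

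In this paper, we measure a vocabulary by its **storage**, the total length of its tokens. We prove that (i) a constant factor more storage suffices to come within a constant factor of the optimal compressed length; (ii) minimising a weighted sum of the two quantities is APX-complete; and (iii) with no extra storage, no constant factor is achievable under the exponential time hypothesis (ETH). The constants in (i) do not depend on the alphabet, the dataset, or the length of the tokens.

Unary tokenisation is central to the proof. We round a linear program everywhere except on periodic stretches of text. What remains is one denomination problem for each repeated pattern, which we solve with a separate algorithm.

## 2 Tokenisation

A **dataset** $\mathcal D$ is a multiset of non-empty strings $\mathbf c\in\Sigma^+$, written explicitly, with total length $N$. A **vocabulary** is a finite set $\mathcal S$ with $\Sigma\subseteq\mathcal S\subset\Sigma^+$. The **direct encoding function** $\mathtt{tok}[\mathcal S]$ splits a string into as few members of $\mathcal S$ as possible (Whittington et al., 2025).

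### 2.1 Objective Functions and their Optimisation

We associate two costs with a vocabulary:
$$
\underbrace{\mathfrak G(\mathcal S)=\sum_{\mathbf c\in\mathcal D}|\mathtt{tok}[\mathcal S](\mathbf c)|}_{\text{compressed length}},
\qquad
\underbrace{\mathrm{store}(\mathcal S)=\sum_{w\in\mathcal S\setminus\Sigma}|w|}_{\text{storage}} .
$$

Most prior work minimises $\mathfrak G$ subject to a bound on the number of tokens or merges. This is NP-hard (Whittington et al., 2025; Lim et al., 2025; Kozma and Voderholzer, 2026). It is also hard to approximate within near-linear factors, both for direct tokenisers, as noted above, and for bottom-up ones (Baliga et al., 2026). Constant factors are known for the number of symbols *saved* (Kozma and Voderholzer, 2026; Ion et al., 2026), but these give no constant factor for the number of symbols that remain.

The closest work to ours is that of Bastan et al. (2026). They formulated the storage-budget problem below, and gave an algorithm which exceeds both the budget and the optimum by a factor of $O(\log N\log B)$. Charging a lexicon for its spelling is also standard in description-length approaches to segmentation (Creutz and Lagus, 2002).

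## 3 Tokenisation with Bounded Storage

**Definition 1.** Given a dataset $\mathcal D$ and an integer $B\ge0$, the **storage-bounded tokenisation problem** asks for a vocabulary attaining
$$\mathrm{OPT}(B)=\min\{\mathfrak G(\mathcal S)\mid \mathrm{store}(\mathcal S)\le B\}.$$
Given $\mathcal D$ and a rational $\lambda>0$, the **description-length tokenisation problem** asks for a vocabulary minimising $\mathfrak G(\mathcal S)+\lambda\,\mathrm{store}(\mathcal S)$.

For a single string and $\lambda=1$, the second problem is the **smallest 1-level grammar problem**, in which only the start rule may contain nonterminals. Casel et al. (2021) proved it NP-hard over a five-letter alphabet.

## 4 Tokenisation with Bounded Storage is Approximable

We first treat unary strings (§4.1). We then round a linear program (§4.2), and finally derive our main theorem (§4.3).

### 4.1 Coin Denominations can be Chosen Near-Optimally

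Over a unary alphabet, strings are amounts and tokens are coins (Kastreva et al., 2026a), so storage is the total value of the coins. We will need to compete with representations slightly more general than payments. An **item** has an integer value and a weight of at least $1$. An amount $a$ is **$t$-representable**, for an integer $t\ge1$, if

- $a$ is the sum of at most $t$ item values, with repetition allowed, and an integer error of absolute value at most $t$; and
- each item used either has weight at least $a$, or has a value between $0$ and its weight.

An ordinary coin is an item whose value equals its weight.

**Lemma 1.** *Given positive amounts $a_1,\dots,a_M$ and a power of two $\beta$, we can find in polynomial time coins of total value $O(\beta)$, and a payment of each $a_i$ with $c_i$ coins, such that the following holds. For any set of items of total weight at most $\kappa\beta$, with $\kappa\ge2$, and any set $U$ of indices such that $a_i$ is $t_i$-representable for $i\in U$,*
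$$\sum_{i\in U}c_i\le\sum_{i\in U}\frac{a_i}{\beta}+O\Big(\sum_{i\in U}t_i+M\log\kappa\Big).$$

*Proof sketch.* The full proof is in App. B. Small coins are cheap, so at each magnitude we can afford many quantiles of the unpaid remainders. A remainder usually has a quantile just below it, and paying this quantile makes as much progress as subtracting one more item. ∎

### 4.2 A Linear Program can be Rounded or Cut

We use a path formulation, as do Tempus et al. (2026). There is a variable $\varphi_I\in[0,1]$ for each non-empty interval $I$ of each string, and a variable $y_w\in[0,1]$ for each substring $w$ with $|w|\ge2$. On each string, $\varphi$ must be a unit flow from its start to its end. Given a target $T$, we further require
$$
\sum_I\varphi_I\le T,\qquad \sum_w|w|\,y_w\le B,\qquad
\sum_{I\text{ contains }o,\ I\text{ spells }w}\varphi_I\le y_w, \tag{1}
$$
the last for every $w$ and every character occurrence $o$ in $\mathcal D$. When $T=\mathrm{OPT}(B)$, an optimal vocabulary and its parse give a feasible $0/1$ point, which we call an **optimal point**.

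**Lemma 2.** *There are a constant $\rho$ and a polynomial-time algorithm which, given $B\ge2$, $T=\mathrm{OPT}(B)$ and a feasible point $(\varphi,y)$, returns either (i) a vocabulary with storage at most $\rho B$ and compressed length at most $\rho T$; or (ii) a linear inequality which $(\varphi,y)$ violates and every optimal point satisfies.*

*Proof sketch.* This proof has three parts.

**Building a parse** (App. C). We store substrings which the fractional solution rarely cuts, and walk along them. The steps shrink as we approach a likely boundary, which would cost a logarithmic factor. We therefore skip each such approach with one long token, and connect the two sides of the boundary with a short piece.

**Obtaining tokens** (App. D). We split each piece at a point determined by its content. This leaves tokens of total length $O(B)$, together with powers $\pi^a$ of repeated patterns.

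**Paying for the powers** (App. E). We pay the exponents $a$ using Lemma 1. If this is expensive, then the fractional solution places boundaries where no optimal tokeniser does, which yields the inequality. ∎

### 4.3 A Constant Factor Suffices

**Theorem 1.** *There are an absolute constant $\rho$ and a deterministic polynomial-time algorithm which, given a dataset over any alphabet and a budget $B$, returns a vocabulary with*
$$\mathrm{store}(\mathcal S)\le\rho B\qquad\text{and}\qquad\mathfrak G(\mathcal S)\le\rho\,\mathrm{OPT}(B).$$

*Proof.* We may assume $2\le B\le N$. We use the round-or-cut method of Carr et al. (2000). The ellipsoid method finds a point of a non-empty polytope of polynomial facet complexity in polynomial time, given a separation oracle (Grötschel et al., 1988).

Suppose first that we know $T=\mathrm{OPT}(B)$. Run the method on the polytope consisting of one optimal point. Answer an infeasible query with a violated constraint, and a feasible one with Lemma 2. Until outcome (i) occurs, these are valid answers. Outcome (ii) is impossible at the optimal point, so (i) occurs after polynomially many queries.

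To remove the assumption, run this procedure for every $T\le N$, with the corresponding time limit. Return the best vocabulary found with storage at most $\rho B$. ∎

Trying every $B\le N$ gives the following.

**Corollary 1.** *Description-length tokenisation and the smallest 1-level grammar problem have deterministic polynomial-time $\rho$-approximation algorithms.*

## 5 Tokenisation with Bounded Storage is Still Hard

We now show that Corollary 1 cannot be improved to an approximation scheme, and that Theorem 1 needs some extra storage. Both proofs are in App. F.

**Theorem 2.** *Description-length tokenisation is APX-complete, even over binary alphabets.*

*Proof sketch.* We adapt the binary gadget of Kastreva et al. (2026a) so that all its runs of zeros have nearly equal length. The tokens worth storing then form a vertex cover. ∎

**Theorem 3.** *Assume ETH. Over unbounded alphabets, no polynomial-time algorithm always returns a vocabulary with $\mathrm{store}(\mathcal S)\le B$ and $\mathfrak G(\mathcal S)=O(\mathrm{OPT}(B))$.*

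*Proof sketch.* We build a dataset in which storage is saved for each edge whose two endpoints are cut out of a frequent string. Meeting the budget with few cuts then reveals a dense subgraph. ∎

## 6 Conclusion and Limitations

We showed that compressed length can be approximated within a constant factor on every dataset, once vocabularies are charged for their characters and may exceed their budget by a constant factor. This places description-length tokenisation in APX, for which it is complete.

Our results have several limitations. The constant $\rho$ is very large, and the algorithm is not meant to be practical. Storage is not the same as the size of an embedding matrix, so our guarantee does not transfer to a budget on entries. We do not know whether storage $(1+\varepsilon)B$ suffices for a constant factor, or whether Theorem 3 holds over binary alphabets. Finally, we have only treated direct tokenisers.

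## A Facts about Strings

The **positions** of a string $\mathbf c$ are $0,\dots,|\mathbf c|$, and lie between characters. The interval $[i,j]$ has length $j-i$ and spells $\mathbf c[i,j]$. We write $\|\mathcal F\|$ for the total length of a set of strings. Logarithms are binary, and all hidden constants are absolute.

A **run** is an interval with least period $n$ and length at least $8n$ which cannot be extended while keeping this period. Its **root** is the lexicographically least rotation of its first $n$ characters. Consecutive occurrences of the root in the run are exactly $n$ apart. We repeatedly use the theorem of Fine and Wilf (1965): a string of length at least $n+n'$ with periods $n$ and $n'$ has period $\gcd(n,n')$.

**Fact 1.**

(a) *Distinct runs with periods $n,n'$ share fewer than $n+n'$ characters.*

(b) *A position lies in at most two runs with period in $[L,2L)$, and in at most two with length in $[L,2L)$.*

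(c) *For a non-empty interval $I$, the sum of $\min(1,|I|/n)$ over the runs containing $I$ is $O(1)$, where $n$ is the run's period.*

(d) *For a parse with $q$ pieces and a set of $q'$ runs, the sum of $\min(1,|\text{piece}\cap\text{run}|/n)$ over all pairs is $O(q+q')$.*

*Proof.* Part (a) follows from Fine and Wilf's theorem. For (b), each run extends by at least half its length on one side of the position. Two runs of the same class doing so on the same side would violate (a). For (c), at most one run containing $I$ has $2n\le|I|$, and the others contribute a geometric sum by (b). For (d), all but two of the pieces overlapping a run lie inside it, so (c) applies. ∎

The next lemma is a Vitali covering argument.

**Lemma 3.** *Fix a constant $c$. Consider intervals in a string $g$, each containing a **core**, a sub-interval of at least $1/c$ of its length. Suppose that no interval lies in the interior of another's core. Suppose also that, for every $L$, each position lies in at most $c$ intervals with length in $[L,2L)$. Then the intervals have total length $O(|g|)$.*

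*Proof.* Go through the intervals by decreasing length, selecting one whenever its core misses all selected cores. The selected intervals have total length at most $c|g|$. Any other interval meets the core of a selected interval $I$ which is at least as long, and so contains an endpoint of that core. The intervals of length at most $|I|$ through these two endpoints have total length $O(|I|)$. ∎

We also need a form of minimisers (Schleimer et al., 2003), with periodic text treated as by Kempa and Kociumaka (2019). Fix a constant $E\ge8$, a length $k$, and an order on the **$k$-mers** (substrings of length $k$) of the dataset. Call a $k$-mer *periodic* if it has a period of at most $k/E$. The **anchor** of a window of length $2k$ is defined as follows.

- If all its $k$-mers are periodic, it has no anchor. The window itself then has a period of at most $k/E$, by Fine and Wilf's theorem.
- If it has both periodic and non-periodic $k$-mers, its anchor is the start of the first $k$-mer whose successor is of the other kind.
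- Otherwise, its anchor is the start of the leftmost smallest $k$-mer.

An anchor depends only on the window's content, and lies in its first half. The **$k$-anchors** of a string are the anchors of its windows.

**Lemma 4.** *Given non-negatively weighted substrings of length at most $16k$, we can find in polynomial time an order under which their weighted average number of $k$-anchors is $O(E)$.*

*Proof.* A change between periodic and non-periodic $k$-mers marks an end of a run of length at least $k$. By Fact 1(b), each string has $O(1)$ of these.

Any other anchor starts the first or last of $\lfloor k/E\rfloor+1$ consecutive non-periodic $k$-mers, and its $k$-mer is the smallest of them. These $k$-mers are distinct, so under a random order this event has probability at most $E/k$. Each string has at most $32k$ such events. We fix the order from smallest to largest using conditional expectations. This is efficient, since each event's conditional probability is $0$, $1$, or its initial value. ∎

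## B Proof of Lemma 1

Let $\beta_h=\max(1,\beta2^{-h})$. The **depth** of a remainder $R\in[1,\beta)$ is the least $h$ with $\beta_h\le R$.

**Step ① (the algorithm).** The *standard* coins are $\beta$ and, for each $1\le h\le\log\beta$, the multiples of $\beta_{\lceil3h/2\rceil}$ below $\beta_{h-1}$. Their total value is $\sum_hO(2^{h/2}\beta2^{-h})=O(\beta)$. Since $(3/2)^{12}>128$, at most twelve of them, each a multiple of $\beta_{128h}$, reduce a remainder of depth $h$ to its residue modulo $\beta_{128h}$.

First reduce each amount modulo $\beta$, using the coin $\beta$. Then run rounds $h=1,\dots,\log\beta$. Round $h$ involves the amounts whose remainder has depth $h$.

1. Sort these remainders. Buy every $\lceil M2^{-h/2}\rceil$-th as a coin, starting with the smallest.
2. Each amount pays the largest of these coins not exceeding its remainder.
3. If its new remainder is non-zero, with depth $h'>h$, reduce it modulo $\beta_{128h'}$ using standard coins.

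Round $h$ buys at most $2^{h/2}+1$ coins below $\beta_{h-1}$, so the bought coins also have total value $O(\beta)$. An amount pays at most 13 coins in each of its rounds. For any number $\gamma$, at most $M2^{-h/2}$ amounts in round $h$ have remainder at least $\gamma$ but pay a bought coin below $\gamma$.

**Step ② (few rounds are bad).** We use Elias's (1975) prefix code, which spends at most $2\log j+1$ bits on the index $j$. Index the items by decreasing weight, so that an item of weight $w$ has index at most $\kappa\beta/w$. Index errors by increasing absolute value, and bought coins by order of purchase.

Fix an amount $a=a_i$ with $i\in U$, write $t=t_i$, and list its items by decreasing weight. Consider one of its rounds, $h\ge40\log(2t\kappa)$, with remainder $R$. Its **known** items are the longest initial segment of the list which, together with the error, can be encoded in $h/8$ bits. The error alone always fits. Let $S$ be the error plus the known items' values.

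Let $V$ be the sum of the bought coins which the amount paid earlier. A coin from round $g$ takes at most $5g$ bits, and the amount's successive rounds grow by factors exceeding $128$. Hence $V$ can also be encoded in $h/8$ bits. Across all amounts, the number
$$\gamma=(S-V)\bmod\beta_{h-1}$$
therefore takes $O(2^{h/4})$ values.

Call the round **bad** for this amount if $R\ge\gamma$ but it pays a bought coin below $\gamma$. The total number of bad rounds, over all amounts, is $\sum_hO(2^{h/4})M2^{-h/2}=O(M)$.

**Step ③ (other rounds make progress).** Suppose the round is not bad, and let $R'$ be the remainder after paying the bought coin. All standard coins paid so far are multiples of $\beta_{h-1}$, so $R=(a-V)\bmod\beta_{h-1}$.

We claim that $R'\le a-S$ whenever $a\ge S$. This is clear if $R\le a-S$. Otherwise $\gamma=R-(a-S)$, and $R'\le R-\gamma$. In particular, if all items are known, then $R'=0$.

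If not, let $w$ be the weight of the first unknown item. If $w\ge a$, then $R'\le w$. If $w<a$, then all unknown items have values in $[0,w]$, so $0\le a-S\le tw$. Either way, $R'\le tw$.

If $R'>0$ has depth $h'$, this item thus takes at most $2(h'+\log(t\kappa))+1\le3h'$ bits. The amount's next round allows more than $16h'\ge h/8+3h'$ bits, so the item is known from then on. The amount therefore has at most $40\log(2t\kappa)+t+1$ rounds which are not bad. Summing over $U$ completes the proof. ∎

## C Proof of Lemma 2, Part 1: Building a Parse

On each string, the flow $\varphi$ defines a random parse which uses each interval $I$ with probability $\varphi_I$. Its **cuts** are its token boundaries, including $0$ and $|\mathbf c|$. An interval is **intact** if no cut lies strictly inside it. All probabilities which the algorithm needs are affine functions of $\varphi$. The last constraint in (1) gives:

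> $(\ast)$ Take intervals of length at least 2 which share a character. If the random parse uses one of them with probability $\gamma$, then the distinct strings they spell have total $y$-weight at least $\gamma$.

Set $\delta=1/200$ and $C=2^{13}$. We will build a set $\mathcal F$ of even-length strings, called **ports**. A position $t$ **has radius** $\mu$ if $\mu=0$ or $\mathbf c[t-\mu,t+\mu]$ is the central part of a port. An interval $[t,t']$ is a **link** if

- it has length 1; or
- both its ends have radius $t'-t$; or
- it has least period $n$ and length at least $64n$, and both its ends have radius $64n$.

Our goal in this appendix is $\|\mathcal F\|=O(B)$, together with a parse of $\mathcal D$ into $O(T)$ links and *lifts*, which are defined in Step ③.

### Step ①: Every position has a scale

The **clearance** of an interval at $x$ is the distance from $x$ to its nearer end, or $0$ if $x$ lies outside it. An interval is **reliable** if it is intact with probability at least $0.9$.

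Given a set $\mathcal W$ of strings, let $r(x)$ be the largest clearance at $x$ of a reliable interval spelling a member of $\mathcal W$, or $0$ if there is none. Let $s(x)=r(x)+1$. Then $|s(x)-s(x')|\le|x-x'|$, and $[x-r(x),x+r(x)]$ is reliable. Let $\Delta(x)$ be the distance from $x$ to the nearest cut.

**Claim.** *We can find $\mathcal W$ with $\|\mathcal W\|=O(B)$ such that, for all $x$,*
$$\Pr[\Delta(x)<4s(x)]>10\delta. \tag{2}$$

*Proof.* Let $a(x)$ and $b(x)$ be the largest integers which $\Delta(x)$ reaches with probability at least $0.95$ and $0.9$, respectively. Let $h(x)=\lfloor a(x)/4\rfloor$. Go through all positions of the dataset by decreasing $h=h(x)$. If currently $r(x)<h$, add to $\mathcal W$ the strings spelled by $[x+ih,x+jh]$, for $-4\le i<j\le4$. At the end $r\ge h$ everywhere, so $4s>a$, which gives (2).

When $x$ causes an addition, consider the intervals whose clearance at $x$ lies in $[a(x),b(x)]$. By $(\ast)$, their strings have weight at least $0.05$. For each such string $w$, pick one such interval, and mark the part of $w$ corresponding to $[x-h,x+h]$.

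The marks on a string $w$ are disjoint. Indeed, suppose a later position $x'$, with $h'\le h$, makes a mark meeting that of $x$. Inside $w$ we have $|x-x'|\le2h$. Some interval $[x+ih,x+jh]$ then contains $[x'-h,x'+h]$ and is contained in $[x'-2h,x'+2h]$, which lies within $w$. So $2h\le b(x')$, and this interval is reliable in the string containing $x'$. Hence $r(x')\ge h'$ held already, a contradiction.

Summing over all additions gives $0.05\sum2h\le\sum_w|w|y_w\le B$. ∎

Call a position of $f\in\mathcal W$ with clearance $\mu$ a *grid point* if it is divisible by the largest power of two not exceeding $\max(1,\mu/64)$. For each grid point $t$, create the port $f[t-\mu,t+\mu]$. There are $O(1)$ grid points with clearance in any range $[L,2L)$, so this set $\mathcal F_0$ of ports has total length $O(B)$.

A **station** is a position $t$ such that, for some $\mu\in[\lfloor s(t)/2\rfloor,s(t)]$, the string $\mathbf c[t-\mu,t+\mu]$ is empty or lies in $\mathcal F_0$. A position of $f$ with clearance $\mu$ has grid points within $\mu/32$ on both sides. Applying this to the interval which defines $r(x)$ shows:
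$$\text{both }[x-r(x)/32,\,x]\text{ and }[x,\,x+r(x)/32]\text{ contain a station.} \tag{3}$$

A **step** from a station $t<|\mathbf c|$ leads to the first station $t'\ge t+\max(1,\lfloor s(t)/8\rfloor)$. Its length is at least $s(t)/16$. By (3), its length is either $1$ or at most $s(t)/6$, so $[t,t']$ is a link. Leftward steps are defined symmetrically.

### Step ②: Steps are few outside slopes

Split each string greedily, from the left, into longest intervals that are intact with probability at least $1-\delta$. Call these **gaps**. Each gap, without its left end, contains a cut with probability exceeding $\delta$. There are thus at most $T/\delta$ gaps. By (2), a position $x$ at distance $D$ from the nearer end of its gap satisfies
$$s(x)>D/4. \tag{4}$$

Take a gap of length $g$. If $m$ is its right end, its **descent** consists of the positions $t$ with $Cs(m)\le m-t\le g/C$. Its **ascent** is defined symmetrically at its left end. Non-empty descents and ascents are **slopes**.

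Suppose $x$ lies in no slope, at distance $D$ from the nearer end $m$ of its gap. Either $D>g/C$, and $s(x)>g/(4C)$; or $D<Cs(m)$, and $s(x)\ge\max(D/4,s(m)-D)\ge s(m)/5$. A walk in one direction therefore makes $O(1)$ steps per gap from positions outside slopes.

Let $t$ be a station in the descent to $m$, and let $\ell=m-t$. Call $t$ **regular** if the least period $n$ of $\mathbf c[m-\lfloor\ell/2\rfloor,m]$ exceeds $\ell/C$.

**Claim.** *From an irregular $t$, $O(1)$ links lead to a station $t'\le m$ which is regular or past the descent.*

*Proof.* By (4), $O(1)$ steps lead to a station $t_1$ at distance between $\ell/3$ and $\ell/2$ from $m$. Let $L=C\max(n,s(m))\le\ell$. By (3), there is a station $t'$ with $L/9\le m-t'\le L/8$. By (4), both $t_1$ and $t'$ have radius $\lfloor L/72\rfloor\ge64n$, so $[t_1,t']$ is a link of the third kind.

If $s(m)\ge n$, then $t'$ is past the descent. Otherwise, the second half of $[t',m]$ still has least period $n$, and $n>(m-t')/C$. ∎

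### Step ③: A descent can be crossed by one lift

Let $t$ be a regular station, with $m$ and $\ell$ as above. Let $k$ be the power of two in $[4\ell,8\ell)$. We use anchors with $E=8C$. Since $t$ is regular, the window $[m-2k,m]$ has an anchor $\alpha\le m-k$.

We say that *the gap's token reaches* $q\ge m$ if one token of the random parse contains the gap and $[m,q]$. We say that it *ends at* $q$ if $q$ is that token's right end. Given a set $\mathcal H$ of strings, a position $p\ge m$ is a **landing point** for $t$ if $\mathbf c[\alpha,p]\in\mathcal H$.

**Claim.** *We can choose the $k$-mer orders, a set $\mathcal H$, and a set $\mathcal X\supseteq\mathcal H$ of **witnesses**, with $\|\mathcal X\|=O(B)$, such that for every regular station:*

**(L1)** *If the gap's token ends in an interval $J\subseteq[m,m+4k]$ with probability at least $\delta$, then $J$ contains a landing point.*

**(L2)** *If the gap's token reaches $q\le m+2k$ with probability at least $2\delta$, then $\mathbf c[\alpha,q]$ is a prefix of a witness of length at most $8k$.*

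*Proof.* **Frames.** Call $\mathbf c[m-4k,m+4k]$ a *frame* if this interval exists and is intact with probability at least $\delta$. It contains the port of $\mathcal F_0$ centred at $t$, which has length at least $k/40$ by (4). This port is the frame's core.

Go through all frames. Select one unless its middle half occurs in a selected frame of the same length. Two selected frames of length $8k$ then never occur at offsets within $2k$ of each other in any string.

Assign each selected frame to a shortest port of $\mathcal F_0$ in which it occurs. If there is none, assign it to every $w$ in which it occurs. By $(\ast)$, these $w$ have weight at least $\delta$. Fix one occurrence for each assignment.

Among the frames assigned to one string, none lies inside another's core, because that core is a shorter port. Lemma 3 therefore applies. The selected frames have total length $O(\|\mathcal F_0\|+B/\delta)=O(B)$.

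**Anchors.** For each power of two $k$, apply Lemma 4 to the following strings: the selected frames of length $8k$, each with weight 1; and the last $\min(|w|,6k)$ characters of each $w$ with $|w|\ge2k$, with weight $y_w$.

Let $Y(z)$ be the total weight of those $w$ which have $z$ as a suffix starting at one of these anchors, for some $k$. Summing a geometric series over $k$ gives $\sum_z|z|Y(z)=O(B)$.

**Rounding.** Let $Y^+(z)$ be the sum of $Y$ over the prefixes of $z$, including $z$. For $u\in[0,\delta)$, put $z$ in $\mathcal H$ if $(Y^+(z)-Y(z),Y^+(z)]$ meets $u+\delta\mathbb Z$. For uniform $u$, this has probability at most $Y(z)/\delta$. So one of the polynomially many outcomes has $\|\mathcal H\|=O(B)$.

In the situation of (L1), the strings $\mathbf c[\alpha,p]$ with $p\in J$ have total $Y$-weight at least $\delta$, by $(\ast)$. Their half-open intervals are consecutive, so one of these strings lies in $\mathcal H$.

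Let $\mathcal X$ consist of $\mathcal H$ and, for each selected frame of length $8k$, its suffixes starting at $k$-anchors. In the situation of (L2), either (L1) gives a landing point in $[q,m+4k]$, or $\mathbf c[m-4k,m+4k]$ is a frame. In the latter case $\mathbf c[m-2k,m+2k]$ occurs in a selected frame, where $\alpha$ is a $k$-anchor. ∎

We now add two kinds of ports, of total length $O(B)$.

- For each $h\in\mathcal H$ and each power of two $k$ with $k\le|h|\le3k$, add the substrings of $h$ of length $k/64$ centred at multiples of $k/128$.
- Split each witness into **segments** at the ends of its prefixes which lie in $\mathcal H$. For a segment of length $L$ following a prefix $h$, add the port centred at the segment's start, with half-length $\min(L,|h|)$.

Let $e^+(m)$ be the first position $e$ such that $[m,e]$ contains a cut with probability at least $2\delta$. By (2), $e^+(m)\le m+4s(m)$. By (L1), there is a landing point $p_0\in[m,e^+(m)]$.

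Take any $q\in[p_0,p_0+r(p_0)]$, and note that $q\le m+9s(m)\le m+\ell$. A cut occurs inside the gap with probability at most $\delta$, in $[m,p_0)$ with probability at most $2\delta$, and in $[p_0,q)$ with probability at most $0.1$. Hence
$$\Pr[\text{the gap's token reaches }q]\ge0.9-3\delta. \tag{5}$$
By (L2) and the second kind of port,
$$\text{the last landing point }p\le q\text{ has radius }q-p. \tag{6}$$

Let $t''$ be the first position from $t$ onwards such that $k/128$ divides $t''-\alpha$. By (4) and the first kind of port, $[t,t'']$ is empty or a link. For a landing point $p\in[p_0,p_0+r(p_0)]$, we call $[t'',p]$ a **lift**, and $p$ its **landing end**. Its length lies between $15\ell/16$ and $2\ell$. As $t$ is regular, this is less than $2C$ times its least period.

We carry out the mirror-image construction for ascents. For an ascent from $m'$, this defines $e^-(m')\le m'$ and lifts which land on their left. Let $\mathcal F$ consist of all ports created so far.

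### Step ④: The pieces can be joined

List a string's slopes from left to right. Whenever an ascent is directly followed by a descent, split the string at the station nearest the middle of the descent's gap. By (3), this station lies between the two slopes. In each resulting **block**, all descents precede all ascents.

Each block contains a position $z$ with $e^+(m)\le z\le e^-(m')$ for all its descents, to $m$, and ascents, from $m'$. If it lacks ascents, it ends the string and we take $z=|\mathbf c|$. If it has ascents but no descents, it starts the string and we take $z=0$.

Otherwise, since $e^+$ and $e^-$ are monotone, it suffices to consider the last descent and the first ascent. Apply (2) at whichever of $m\le m'$ has the smaller scale. The cut it provides lies in $[m,m']$ or strictly inside one of the two adjacent gaps. So $[m,m']$ contains a cut with probability exceeding $8\delta$. If $e^-(m')<e^+(m)$, this probability would be below $4\delta$. We can thus take $z=e^+(m)$.

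Now walk rightwards from the block's left end, as follows.

- Outside descents, take steps. Stop at $z$, or when the next step would pass $z$.
- In a descent, use Step ② to leave it or to reach a regular station.
- From a regular station, find $p_0\le z$ as in Step ③, and a station $q\in[p_0,p_0+r(p_0)/32]$. If $q>z$, stop at $p_0$. Otherwise, take the lift to the last landing point $p\le q$. By (6), $[p,q]$ is empty or a link. Continue from $q$.

This walk stops at some $p_1\le z$ with $z-p_1\le s(p_1)/6$. The mirror-image walk from the block's right end stops at some $p_2\ge z$ with $p_2-z\le s(p_2)/6$. Since $s$ is 1-Lipschitz,
$$p_2-p_1\le\tfrac25\min(s(p_1),s(p_2)).$$

If the first walk stopped before a lift, let $A_1$ be the set of that lift's possible landing points in $[p_1,p_2]$. Otherwise let $A_1=\{p_1\}$. Define $A_2$ likewise. Choose $p\in A_1$ and $q\in A_2$ with $q-p\ge0$ minimal, and end the two walks there. Both $p$ and $q$ have radius $q-p$, by (6) or by the definition of a station. So $[p,q]$ is empty or a link.

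We have used $O(1)$ links and lifts per gap, and thus $O(T)$ in total.

## D Proof of Lemma 2, Part 2: Obtaining Tokens

The left and right **contexts** of a piece $v$ are the $\lfloor|v|/4\rfloor$ characters before and after it. Its **type** consists of $v$ and its two contexts, except that a lift has no context at its landing end.

### Step ⑤: Links split into tokens and powers

**Claim.** *We can parse $\mathcal D$ into $O(T)$ pieces, each a **fixed token** or a **power** $\pi^a$ of the root of a run containing it, such that:*

**(P1)** *The distinct types of fixed tokens, other than single characters, have total length $O(B)$. So does the set $\Pi$ of roots used.*

**(P2)** *Every fixed token is shorter than $2C$ times its least period.*

**(P3)** *Every power $\pi^a$ has $a\ge8$. It follows a fixed token ending in $\pi^2$, and precedes one starting with $\pi^2$. Distinct powers belong to distinct runs.*

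*Proof.* Lifts become fixed tokens. Each member $h$ of $\mathcal H$, or of its mirror-image counterpart, accounts for $O(1)$ lift types, each of length at most $|h|$. Links shorter than 4 are split into characters.

Consider a link $z$ of the second kind, and let $k$ be the power of two with $4k\le|z|<8k$. We use new orders, with $E=8$. For each $k$, these come from Lemma 4, applied to the central $\min(|f|,16k)$ characters of each port $f$ with $|f|\ge8k$. Look at the window of length $2k$ centred at position $\lfloor|z|/2\rfloor$ of $z$.

- If it has an anchor, split $z$ there. Each part has at least a quarter of the other's length.
- Otherwise the window lies in a run of $z$, with root $\pi$ and at least 16 periods. Write $z=v'\pi^av''$, where $v'$ ends with the run's second full copy of $\pi$, and $v''$ starts with its second-last.

In both cases, the first token and its contexts lie within the port at the link's left end. Its type is determined by that port, by $k$, and by either an anchor or one of $O(1)$ runs (Fact 1(b)). The same holds for the last token and the port at the right end. Summing over $k$, these types and roots have total length $O(\|\mathcal F\|)$.

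A link of the third kind is itself periodic, and we write it as $v'\pi^av''$ in the same way. Here $v'$ has length $O(|\pi|)$. Its type is determined by a port and by a run which starts the port's right half. By Fact 1(b), these types also have total length $O(\|\mathcal F\|)$, and likewise for $v''$.

Next, write each fixed token violating (P2) as $v'\pi^av''$. No lift is affected, and the new types are determined by the old one. Suppose the token began or ended with the square of a root $\pi_0$. Then $|\pi|\ge|\pi_0|$ by Fine and Wilf's theorem, so $v'$ or $v''$ still does.

Finally, scan each string from left to right. On meeting a power, merge it with everything up to and including the last power of the same run. The result is again a power of the same root, and (P3) now holds. ∎

## E Proof of Lemma 2, Part 3: Paying for the Powers

A power need not fill its run, since neighbouring tokens may overhang the run's ends. We first control these overhangs, and then apply Lemma 1.

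### Step ⑥: Every overhang is short, trimmed, recorded or pinned

Let $P$ be a power with root $\pi$, period $n=|\pi|$ and run $[\tau,\tau^+]$. Set
$$t_P=1+\sum_{\text{pieces}}\min\big(1,\,|\text{piece}\cap[\tau,\tau^+]|/n\big).$$
By Fact 1(d), $\sum_Pt_P=O(T)$. We classify the left side of $P$. The right side is treated symmetrically.

Let $v$ be the piece containing the run's first character, and let $p$ be its right end. The pieces between $v$ and $P$ have length at most $2Cn$, by (P2) and Fact 1(a). Hence
$$P\text{ starts within }2Cn\,t_P\text{ of }p. \tag{7}$$

The side is **short** if $p-\tau\le2Cn$. This always holds when $v$ is a power, with period $n'$ say. Indeed, (P3) then shows that the two runs share $[\tau,p+2n']$, so $p-\tau<n$.

Otherwise, $v$ is a fixed token. Let $\tau'$ be the start of the occurrence of $\pi$ which begins in $[\tau+n,\tau+2n)$. A **trimmed** side will have $v$ shortened to end at $\tau'$. A side **recorded at** a position $\bar p\in[p,p+n)$ defines an item for the root $\pi$, with
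$$\text{value }-\lfloor(\bar p-\tau)/n\rfloor\qquad\text{and}\qquad\text{weight }\lceil(\tau^+-\bar p)/n\rceil+1 .$$
By (P3), $\tau^+-\bar p\ge9n$. The *size* of an item is $n$ times its weight. We now classify the remaining sides so that the distinct recorded items have total size $O(B)$.

**Case 1: $v$ has a right context.** This context has length at least $8n$. If the run contains it, the side is trimmed. The type of $v$ then determines $\tau'$.

Otherwise, the side is recorded at $p$. The item is determined by the type of $v$ and by a run which starts its right context. By Fact 1(b), the items arising from one type have total size $O(|v|)$.

**Case 2: $p$ is the landing end of a lift.** Let $m,k,\alpha$ belong to this lift, and let $e=\min(\tau^+,m+k)$, so that $e\ge p+n$. We apply the first rule that fits.

**(a)** The side is **pinned** if, with probability at least $3/4$, the random token containing the character before $p$ ends in $[p,p+n)$. We call this event the side's *pin*.

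**(b)** If $[p+n,e]$ contains a landing point, the side is trimmed.

We bound the distinct strings $\mathbf c[\alpha,\tau']$ arising here. The consecutive landing points from $p$ to this landing point delimit intervals $I$ with $\sum_I\min(1,|I|/n)\ge1$. Each $I$ is the part of some $h\in\mathcal H$ which follows its longest proper prefix in $\mathcal H$. Our run restricts to a run of $h$ containing $I$, and $h$ and this run determine $\mathbf c[\alpha,\tau']$. Charge $\min(1,|I|/n)\,|h|$ to this pair. By Fact 1(c), each $h$ is charged $O(|h|)$. These strings thus have total length $O(\|\mathcal H\|)$.

If neither (a) nor (b) fits, then by (5) and (L1), the gap's token reaches $e+1$ with probability at least $0.9-3\delta-\frac34-\delta\ge2\delta$. By (L2), $\mathbf c[\alpha,e+1]$ is a prefix of a witness $x$ with $|x|\le8k$.

**(c)** If $e=m+k$, the side is trimmed. Our run gives a run of $x$ of length at least $|x|/16$, and $x$ has $O(1)$ such runs. The distinct strings $\mathbf c[\alpha,\tau']$ arising here thus have total length $O(\|\mathcal X\|)$.

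**(d)** Otherwise $e=\tau^+$. The side is recorded at the last landing point $\bar p\le e$, which lies in $[p,p+n)$. The item is determined by a segment of $x$ and by a run which starts that segment. By Fact 1(b), these items have total size $O(\|\mathcal X\|)$.

**Performing the trims.** Go through the powers by decreasing period, skipping those already deleted. For a trimmed left side, shorten $v$ to end at $\tau'$, delete the pieces between $v$ and $P$, and extend $P$ back to $\tau'$. Right sides are symmetric.

This leaves earlier work untouched. An already processed power $P_0$, with period $n_0\ge n$, cannot lie inside the run of $P$, by Fact 1(a). Suppose $P_0$ lies to the left of $P$ and was extended rightwards to $\tau_0'$. Since $P$ was not deleted, it lies beyond the end $\tau_0^+$ of $P_0$'s run. Fact 1(a) then gives
$$\tau_0'\le\tau_0^+-n_0<\tau+n\le\tau'.$$
So $v$ is still present, and still contains $\tau'$.

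The distinct fixed tokens still have total length $O(B)$. Trims under Case 1 give at most four versions of each type. A lift trimmed at its landing end is a suffix of a string $\mathbf c[\alpha,\tau']$ counted in (b) or (c). This string has length between $3k/4$ and $3k$, and there are $O(1)$ places in it where the suffix can start. The start is either a multiple of $k/128$, or a trim point $\tau_0'$. In the latter case, the run of $P_0$ contains the lift's left context, and so restricts to one of the string's $O(1)$ runs of length at least $k/40$. The point $\tau_0'$ ends a copy of the root within two periods of that run's end.

### Step ⑦: The coins are cheap, or an inequality is violated

Let $a_P$ be the exponent of each surviving power $P$. For $\pi\in\Pi$, let $M_\pi$ be the number of such powers with root $\pi$, and $Q_\pi$ the sum of their exponents. Set $\theta=T/B$, and let $\beta_\pi$ be the least power of two with
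$$\beta_\pi\ge\max\Big(1,\ \frac{M_\pi}{\theta|\pi|},\ \sqrt{\frac{Q_\pi}{\theta|\pi|}}\Big).$$
Apply Lemma 1 to each root's exponents with $\beta_\pi$, and let $c_P$ be the number of coins paid for $P$. Our vocabulary consists of $\Sigma$, the fixed tokens, and $\pi^j$ for each coin $j$ of each root $\pi$.

For the analysis, fix any optimal point, with vocabulary $\mathcal S^\star$. Define $t_P^\star$ as we defined $t_P$, but using the optimal parse. Again, $\sum_Pt^\star_P=O(T)$.

**The items.** We first show that the distinct strings which occur as runs, with root in $\Pi$, inside members of $\mathcal S^\star$ have total length $O(B)$. Let $\mathcal G=(\mathcal S^\star\setminus\Sigma)\cup\{\pi^3\mid\pi\in\Pi\}$, so that $\|\mathcal G\|=O(B)$. Assign each such string to one occurrence as a run in a shortest possible $g\in\mathcal G$.

Suppose one assigned run of $g$ lay in the interior of another, with root $\pi$. By Fact 1(a), the inner run and its two neighbouring characters would span at most $2|\pi|$ characters. It would then be a run of $\pi^3$, which is shorter than $g$, a contradiction. Lemma 3 thus applies, with each run as its own core, and gives the bound.

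For each of these strings $J$, create an item for its root $\pi$, with value and weight $\lfloor|J|/|\pi|\rfloor$. Add the distinct recorded items, and one item per root with value and weight 1. If $W_\pi$ is the total weight of $\pi$'s items, then
$$\sum_\pi|\pi|\,W_\pi=O(B). \tag{8}$$

Take two positions in the run of $P$, each either an end of the run or a cut of the optimal parse. The optimal tokens split the interval between them into parts, and each part of length at least $8n$ is a run of its token. Therefore:

> $(\dagger)$ Their distance, divided by $n$, is within $8t_P^\star$ of a sum of at most $t_P^\star$ items whose values equal their weights.

**Storage.** By $(\dagger)$, $a_P\le9t^\star_PW_\pi$. Writing $T_\pi$ for the sum of $t_P^\star$ over $\pi$'s powers, we get
$$\sum_\pi\sqrt{|\pi|Q_\pi/\theta}\le\frac32\sum_\pi\Big(\frac{T_\pi}{\theta}+|\pi|W_\pi\Big)=O(B).$$
Together with $\|\Pi\|=O(B)$ and $\sum_\pi M_\pi=O(T)$, this gives $\sum_\pi|\pi|\beta_\pi=O(B)$. Our vocabulary thus has storage $O(B)$. The same bound, multiplied by $\theta$, gives $\sum_\pi Q_\pi/\beta_\pi=O(T)$.

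**Compressed length.** Call $P$ **respected** if the pins of all its pinned sides hold in the optimal parse. By (7), a respected power starts within $O(n\,t_P)$ of

- $\tau$, if its left side is short or trimmed;
- $\tau$ minus $n$ times the recorded value, if that side is recorded;
- an optimal cut in $[p,p+n)$, if that side is pinned.

The same holds symmetrically at its end. Two pinned cuts come in the right order, since $a_P\ge8$. A recorded item has weight at least $a_P$. So, by $(\dagger)$, $a_P$ is $O(t_P+t_P^\star)$-representable.

Let $\kappa_\pi=\max(2,W_\pi/\beta_\pi)$. By the choice of $\beta_\pi$, we have $M_\pi\log\kappa_\pi\le M_\pi+\theta|\pi|W_\pi$. Lemma 1 and (8) now give an absolute constant $c_0$ with
$$\sum_{P\text{ respected}}c_P\le c_0T. \tag{9}$$

If $\sum_Pc_P\le2c_0T$, our vocabulary has compressed length $O(T)$, and we return it.

Otherwise, for a variable flow $\varphi'$, define the affine functions
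$$L_P(\varphi')=1-\sum_{\text{pinned sides of }P}\big(1-\Pr\nolimits_{\varphi'}[\text{the side's pin}]\big).$$
At an optimal point, $L_P=1$ if $P$ is respected, and $L_P\le0$ otherwise. By (9), every optimal point therefore satisfies
$$\sum_Pc_P\,L_P(\varphi')\le c_0T .$$
At the given point, each pin has probability at least $3/4$, so $L_P(\varphi)\ge1/2$ for all $P$. The given point thus violates this inequality, which we return. Every construction above takes polynomial time, and none uses $\mathcal S^\star$. This proves Lemma 2. ∎

## F Proofs of Theorems 2 and 3

### F.1 Proof of Theorem 2

Membership in APX is Corollary 1. For hardness, we reduce from vertex cover on cubic graphs, which is APX-hard (Alimonti and Kann, 2000).

Given such a graph with $J\ge4$ vertices, let $L=10J^2$, $x_j=0^{L+j}$ and $\lambda=3/(2L)$. For each vertex $j$, the dataset has two copies of $1x_j$, two of $x_j1$, and one of $1x_j1$. For each edge $\{i,j\}$, it has one copy of $1x_i1x_j1$.

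Any vocabulary can be normalised without increasing its cost.

1. Remove tokens which do not occur, and add any missing $1x_j$ or $x_j1$. Each addition costs less than 2 and saves at least 2 tokens.
2. Remove each token containing three 1s. It costs more than 3 and saves at most 2 tokens.
3. Replace each token containing two 1s by the string $1x_j1$ inside it. Drop all tokens other than these, the characters, and the strings $1x_j$ and $x_j1$. No parse gets longer, because a two-token parse of an edge string uses a token with two 1s.

Let $A$ be the set of vertices $j$ for which $1x_j1$ is a token. The cost is now
$$K_0+\sum_{j\in A}\big(\lambda|1x_j1|-1\big)+\#\{\text{edges not covered by }A\},$$
where $K_0=O(J)$ does not depend on $A$. The middle sum lies in $[|A|/2,\,|A|/2+1/4]$.

Adding an endpoint of an uncovered edge lowers the cost, so we may take $A$ to be a vertex cover. Its excess over a minimum cover is then at most four times the vocabulary's excess over the optimal cost. A minimum cover has at least $J/2$ vertices, while the optimal cost is $O(J)$. This is therefore an L-reduction. ∎

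### F.2 Proof of Theorem 3

Manurangsi (2017) proved the following under ETH, for some constant $c$. No polynomial-time algorithm, given a $J$-vertex graph and an integer $k$, distinguishes graphs containing a $k$-clique from graphs in which every $k$ vertices induce at most $J^{-1/(\log\log J)^c}\binom k2$ edges.

Suppose an algorithm as in the theorem achieves an integer factor $\rho_0$. We may assume that $k$ is large in terms of $\rho_0$, since bounded $k$ can be handled exhaustively.

Take a graph with $m$ edges, and ignore its isolated vertices. Let $R=4m+6\rho_0m(2k+2)$. Give each edge $e$ a block $w_e$ of $R$ fresh characters. Let $u_i$ be the concatenation of the blocks of the edges at vertex $i$, each enclosed between two fresh separators. Let $v=u_1u_2\cdots$. The dataset has $6m$ copies of $v$ and one copy of each $u_i$, and the budget is
$$B=\Big(3m-\binom k2\Big)R+4m .$$

Suppose there is a $k$-clique. Split $v$ around the clique's strings $u_i$, and store the at most $2k+1$ parts. Also store $w_e$ for every edge outside the clique. This meets the budget, and has compressed length at most $6m(2k+2)$.

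Conversely, take any vocabulary within the budget with $\mathfrak G\le6\rho_0m(2k+2)$. Its parse of $v$ has $q=O(\rho_0k)$ boundaries, counting both ends. Call a vertex *touched* if a boundary lies in or at an end of its $u_i$. Call an edge *spoilt* if a boundary lies in or at an end of a copy of its block. At most $2q$ vertices are touched, and at most $q$ edges are spoilt.

For an unspoilt edge, the tokens parsing $v$ store two copies of its block. If the edge has an untouched endpoint $i$, the tokens holding these copies do not occur in $u_i$. Each character of the block is then stored a third time, or is a single-character token in the parse of $u_i$. So, if the touched vertices induce $m'$ edges,
$$B\ge(3m-m'-3q)R-\mathfrak G,\qquad\text{whence}\qquad m'\ge\binom k2-3q-1\ge\frac{k^2}4 .$$
By averaging, some $k$ vertices induce $\Omega(k^2/\rho_0^2)$ edges.

Testing whether the algorithm's output has $\mathfrak G\le6\rho_0m(2k+2)$ thus distinguishes the two cases, contradicting ETH. ∎
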